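\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{booktabs,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{A simple quantum algorithm for \\ independence testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiong recently proved that independence of a distribution on \([n]\times[m]\),
\(2\le m\le n\), can be tested to \(\ell_1\) accuracy \(\epsilon\) with
\[
\tO\!\left(\max\!\left\{\frac{\sqrt n}{\epsilon},
 \min\!\left(\frac{(nm)^{1/3}}{\epsilon^{4/3}},\frac{\sqrt{nm}}{\epsilon}\right)\right\}\right)
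\]
purified quantum queries. That proof builds a dual adversary witness from gapped group
testing and learning graphs. We give a short, elementary proof of the same theorem for
all parameters. Our tester turns a small bias into a phase and accumulates the phase over
many copies of one circuit run side by side. Grover search then performs the marginal
checks of \(k\) copies at about \(\sqrt k\) times the cost of one. The only quantum
algorithm used as a black box is amplitude amplification, and the only tail bounds are
those of Markov and Chebyshev.
\end{abstract}

\section{Introduction}

Let a row \(I\in[n]\) and a column \(J\in[m]\) be drawn together from an unknown
distribution \(p=(p_{ij})\) with marginals \(p_I\) and \(p_J\). If we draw two such pairs
and exchange their columns, each new pair has law \(q=p_I\times p_J\). Independence means
that the exchange has no effect. The testing problem, first studied by Batu et
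al.~\cite{batu}, is to tell \(p=q\) from
\[
 \|p-q\|_1=\sum_{i,j}|p_{ij}-p_I(i)p_J(j)|\ge\epsilon .
\]
Xiong~\cite{xiong} obtained the best quantum query bound that we know of for this
problem. The purpose of this paper is to reach that bound by a simpler route.

\subsection{Main results}

The access model is that of Gily\'en and Li~\cite{gl}. As in~\cite{xiong}, only queries
are counted.

\begin{definition}[Purified quantum query-access]\label{defn:access}
The algorithm is given a unitary \(U_p\) with
\[
 U_p\ket0=\sum_{i\in[n],\,j\in[m]}\sqrt{p_{ij}}\,\ket i\ket j\ket{\phi_{ij}}
\]
for some unknown orthonormal states \(\ket{\phi_{ij}}\). A query is one use of \(U_p\)
or \(U_p^\dagger\), with or without a control.
\end{definition}

We reprove the main theorem of~\cite{xiong}. Throughout, \(\tO\) hides powers of
\(\log(nm/\epsilon)\).

\begin{theorem}\label{thm:main}
For all \(2\le m\le n\) and \(0<\epsilon\le1\), there is a quantum algorithm that makes
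\[
\tO\!\left(\max\!\left\{\frac{\sqrt n}{\epsilon},
 \min\!\left(\frac{(nm)^{1/3}}{\epsilon^{4/3}},\frac{\sqrt{nm}}{\epsilon}\right)\right\}\right)
\]
purified queries to a distribution \(p\) on \([n]\times[m]\), accepts with probability at
least \(2/3\) when \(p=p_I\times p_J\), and rejects with probability at least \(2/3\)
when \(\|p-p_I\times p_J\|_1\ge\epsilon\).
\end{theorem}

Table~\ref{tab:proofs} compares the two proofs. We take one result from the literature
without proof.

\begin{fact}[{Amplitude amplification~\cite[Theorem~3]{bhmt}}]\label{fac:search}
Let \(B\) be a unitary such that measuring \(B\ket0\) gives a marked outcome with unknown
probability \(\alpha\). There is a search procedure that outputs only marked outcomes
and, if \(\alpha>0\), finds one after an expected \(O(1/\sqrt\alpha)\) uses of \(B\),
\(B^\dagger\), and the marking test.
\end{fact}

\begin{table}[htbp]
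\centering
\small
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:proofs}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Step & Xiong~\cite{xiong} & This work\\
\midrule
Frequent outcomes & Splitting both marginals, and randomly skipped checks &
An \(\ell_2\) test, which also settles small \(\epsilon\)\\
\addlinespace
Finding a discrepancy & A table of signs, two regimes, and fourth moments &
A plain set of samples, and a monotone coupling\\
\addlinespace
Detecting it & Binary searches for two counts, with overflow tests and a charge promise &
Hadamard tests\\
\addlinespace
The term \(\sqrt n/\epsilon\) & A dual adversary witness combining group-testing weights
with a learning graph & Repeated Grover search (Lemma~\ref{lem:batch})\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Techniques}

Put \(D=nm\). We keep the outer plan of~\cite{xiong}. The tester records about
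\(h\approx D^{1/3}/\epsilon^{4/3}\) preliminary samples. A new test sample passes if it
repeats a recorded pair and if its row and column are absent from random portions of a
long reference list. These marginal checks suppress frequent rows and columns. A sample
from \(q\) passes with probability \(O(h/D)\) on average. If \(p\) is far from \(q\),
the passing probabilities under \(p\) and \(q\) should differ by about \(\epsilon^2h/D\).

Amplifying the samples that pass gives a state with a bias of about \(\epsilon^2\).
Preparing it takes \(\sqrt{D/h}\) new test samples and \(\tO(\sqrt{D/h}+\sqrt n)\) reads
of the list. Ordinary amplitude estimation would prepare it \(1/\epsilon^2\) times in
succession, at a cost of \(\sqrt n/\epsilon^2\) or more. Reducing this to
\(\sqrt n/\epsilon\) is the main difficulty of the theorem.

Our observation is that the preparations need not be successive. A constant number of
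them converts a bias \(\mu\) into an amplitude \(1+\ii\mu-\mu^2\). Amplitudes multiply
under tensor products, so \(k\approx1/\epsilon^2\) parallel copies reveal the bias. The
copies make their marginal checks at the same moments, and looking for \(k\) labels in a
list of length \(N\) costs only \(O(\sqrt{kN})\) reads. This gives the term
\(\sqrt{kn}\approx\sqrt n/\epsilon\).

Two further observations shorten the probabilistic analysis. Distinct labels first occur
at distinct addresses, so a harmonic sum shows that every reference list preserves enough
of the discrepancy. Also, the sets of pairs sampled from \(p\) and from \(q\) can be
coupled so that all terms in the difference of their discrepancies have the same sign.

\subsection{Related works}

Classically, Diakonikolas and Kane~\cite{dk} showed that independence testing takes
\(\Theta(\max\{n^{2/3}m^{1/3}/\epsilon^{4/3},\sqrt{nm}/\epsilon^2\})\) samples. With
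purified access, Gily\'en and Li~\cite{gl} used \(\tO(\sqrt{nm}/\epsilon)\) queries. Luo,
Wang, and Li~\cite{lwl} removed the logarithms by an \(\ell_2\) closeness test, which we
reproduce in Subsection~\ref{subsec:l2}. Taking ordinary samples and then estimating
their mass quantumly goes back to the uniformity testers of Bravyi, Harrow, and
Hassidim~\cite{bhh} and Chakraborty et al.~\cite{cfmw}. Canonne, Kothari, and
O'Donnell~\cite{cko} brought that method to \(O(D^{1/3}/\epsilon^{4/3})\) queries on
\(D\) outcomes.

The closest work is Xiong's~\cite{xiong}, whose counting procedure builds on the gapped
group testing of Ambainis et al.~\cite{abrw}. From it we take the size of the preliminary
sample and the idea of checking labels against a random portion of a shared list. We also
take its implementation of that list, which it bases on the lazy sampling of Czajkowski
et al.~\cite{cmsz}.

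The quantum tools that replace the adversary witness have their own history. Parallel
accumulation of a phase is standard in quantum metrology~\cite{glm}. Oshio, Wada, and
Yamamoto~\cite{owy} applied it to amplitude estimation by means of quantum signal
processing. Since we only test whether a bias vanishes, the
identity~\eqref{eq:phase} suffices in place of their construction. Recursive tripling of
amplitudes appears in H{\o}yer, Mosca, and de~Wolf~\cite{hmw}, and our analysis of it
follows the variable-time search of Ambainis, Kokainis, and Vihrovs~\cite{akv}. The
summation of search costs in Lemma~\ref{lem:batch} is a familiar one, used for example by
D\"urr et al.~\cite{dhhm}. Our contribution is to combine these tools so that the
witness is not needed, and to give the shorter discrepancy argument.

\subsection{Organization}

Section~\ref{sec:tester} states Algorithm~\ref{algo:tester} and constructs its parts.
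Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}, treating the error probability
in Subsection~\ref{subsec:correct} and the number of queries in
Subsection~\ref{subsec:queries}.

\section{The Independence Tester}\label{sec:tester}

Call a pair \(z=(i,j)\) a \emph{cell}. Write \(q=p_I\times p_J\), \(\rho=p-q\), and
\[
 D=nm,\qquad h=\bigl\lceil100(D/\epsilon^4)^{1/3}\bigr\rceil,\qquad
 \theta=\frac{\epsilon}{\sqrt{\min\{D,100h\}}}.
\]
The remaining parameters are needed only when \(D\ge100h\). In that case let \(t\ge0\) be
the integer with \(9^t\le D/(100h)<9^{t+1}\), and set
\begin{gather*}
 g=64(t+1)\lceil1+2h/m\rceil,\qquad N_r=h+9^rg\quad(0\le r\le t),\\
 \Lambda=(1+\ln n)^2,\qquad \delta=10^{-5}\epsilon^2/\Lambda,\qquad
 K=\lceil32/\delta\rceil .
\end{gather*}

\begin{algorithm}[htbp]
\small
\DontPrintSemicolon
\caption{Independence tester}\label{algo:tester}
\KwIn{\(2\le m\le n\), \(0<\epsilon\le1\), and purified access to \(p\).}
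Run the \(\ell_2\) test with threshold \(\theta\). If it rejects,
\Return{\textsc{reject}}\;
\lIf{\(D<100h\)}{\Return{\textsc{accept}}}
\For{\(100\) independent rounds}{
  Choose \(p\) or \(q\) by a fair coin, draw \(\mathrm{Poisson}(h)\) samples from it, and
  let \(S\) be the set of cells seen\;
  Set up a fresh virtual list of \(N_t\) samples from \(q\), and read its first \(h\)
  entries\;
  \For{\(r=0,\ldots,t\)}{
    Choose \(k\in[K]\) uniformly and run the Hadamard test on \(W_r^{\otimes k}\). On
    outcome \(1\), \Return{\textsc{reject}}\;
  }
}
\Return{\textsc{accept}}\;
\end{algorithm}

\subsection{New test samples and the \(\ell_2\) test}\label{subsec:l2}

A \emph{point} \(\omega=(i,j,x,y)\) consists of a cell \((i,j)\) and two cutoffs
\(x\in[n]\) and \(y\in[m]\). Let \(\bar p\) and \(\bar q\) be the laws of a point whose
cell is drawn from \(p\) and \(q\), respectively, and whose cutoffs are independent and
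uniform.

The following two-query unitary \(A_0\) prepares a new test sample. Apply \(U_p\) to two
sets of registers. Put the cutoffs and a sign qubit in uniform superposition, and swap
the two column registers if the sign qubit is \(1\). The first row and column registers,
together with the cutoffs, hold a point. Its law is \(\bar p\) when the sign qubit is
\(0\) and \(\bar q\) when it is \(1\). We also include a spare qubit, on which \(A_0\)
does nothing.

Let \(\ket{\psi_0}=A_0\ket0\). Let \(Z\) be the Pauli \(Z\) on the sign qubit and \(X\)
the Pauli \(X\) on the spare qubit. If \(\Pi_L\) projects onto the points in a set \(L\),
then
\begin{equation}\label{eq:sample}
 \|\Pi_L\ket{\psi_0}\|^2=\frac{\bar p(L)+\bar q(L)}2,\qquad
 \bra{\psi_0}\Pi_LZ\ket{\psi_0}=\frac{\bar p(L)-\bar q(L)}2 .
\end{equation}

For the \(\ell_2\) test~\cite{lwl}, prepare \(Z\ket{\psi_0}\), copy the cell into a fresh
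register, and apply \(A_0^\dagger\). By~\eqref{eq:sample}, the component in which the
original registers are all zero is \(\ket0\otimes\frac12\sum_z\rho_z\ket z\). It has
probability \(\|\rho\|_2^2/4\). Search for this outcome by Fact~\ref{fac:search}, with a
budget of \(O(1/\theta)\) queries, and reject if it is found. The test never rejects when
\(p=q\). By Markov's inequality, it rejects with probability at least \(9/10\) when
\(\|\rho\|_2\ge\theta\).

\subsection{Preliminary samples and marginal checks}\label{subsec:checks}

The number of preliminary samples is Poisson, so the counts of different cells are
independent once the coin is fixed. If the coin selects \(p\), each cell \(z\) lies in
\(S\) independently with probability \(1-e^{-hp_z}\), and likewise for \(q\). In both
cases \(\E|S|\le h\).

The reference list consists of independent samples \((R_a,C_a)\sim q\) for
\(a=1,\ldots,N_t\), independent of \(S\). Say that the address \(a\) \emph{blocks} the
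point \((i,j,x,y)\) if
\[
 (R_a=i\text{ and }a<x)\qquad\text{or}\qquad(C_a=j\text{ and }a<y).
\]
The points that pass at level \(r\) form the set
\[
 L_r=\{(i,j,x,y):(i,j)\in S\text{ and no address }a\le N_r\text{ blocks }(i,j,x,y)\}.
\]
Thus \(L_0\supseteq\cdots\supseteq L_t\). Write \(\Pi_r=\Pi_{L_r}\) and
\(\Delta_r=\bar p(L_r)-\bar q(L_r)\).

The list may be too long to sample in full, so it is kept virtual as
in~\cite{xiong,cmsz}. Give each address \(a\) a private register, and let \(B_a\) prepare
a purified sample of \(q\) there with two queries. Imagine first applying
\(B=\bigotimes_aB_a\), and answering each read by the unitary \(O\) that XORs the labels
stored at the requested address into a response register. The stored labels serve only as
controls, so this is equivalent to querying a classical random list. All other operations
commute with \(B\). We may therefore omit the initial \(B\) and replace each \(O\) by
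\(B^\dagger OB\), without changing the distribution of the output. On address \(a\), the
operator \(B^\dagger OB\) acts as \(B_a^\dagger OB_a\). Hence a read in superposition
costs four queries: swap the addressed register into a workspace, prepare, copy the
labels, unprepare, and swap back. From now on we treat the list as classical.

\subsection{Amplifying the samples that pass}\label{subsec:amplify}

Fix \(S\) and the list. We apply one Grover step at each level. Define recursively
\[
 \ket{\psi_r}=A_r\ket0,\qquad
 G_r=A_r(2\ket0\!\bra0-\Id)A_r^\dagger=2\ket{\psi_r}\!\bra{\psi_r}-\Id,\qquad
 A_{r+1}=G_r(\Id-2\Pi_r)A_r .
\]
With \(\alpha_r=\|\Pi_r\ket{\psi_r}\|^2\), this gives
\(\ket{\psi_{r+1}}=(1-4\alpha_r)\ket{\psi_r}+2\Pi_r\ket{\psi_r}\). So the spare qubit
stays in \(\ket0\), and the step multiplies the component in \(L_r\) by \(3-4\alpha_r\).
Since the sets are nested,
\begin{equation}\label{eq:gain}
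 \Pi_r\ket{\psi_r}=\gamma_r\Pi_r\ket{\psi_0},\qquad\text{where}\quad
 \gamma_r=\prod_{s<r}(3-4\alpha_s)\quad\text{and}\quad|\gamma_r|\le3^r .
\end{equation}
The operator \(\Sigma_r=\Pi_rZ+(\Id-\Pi_r)X\) is Hermitian and squares to \(\Id\). Its
second term flips the spare qubit and so has mean zero in \(\ket{\psi_r}\).
By~\eqref{eq:sample} and~\eqref{eq:gain}, the bias at level \(r\) is
\begin{equation}\label{eq:bias}
 \mu_r:=\bra{\psi_r}\Sigma_r\ket{\psi_r}=\tfrac12\gamma_r^2\Delta_r .
\end{equation}

\subsection{Decision rule}\label{subsec:decision}

Define the unitaries
\[
 V_r=(\Id+\ii\Sigma_r)/\sqrt2,\qquad W_r=A_r^\dagger V_rG_rV_rA_r .
\]
Since \(V_r^2=\ii\Sigma_r\),
\begin{equation}\label{eq:phase}
 \lambda_r:=\bra0W_r\ket0
 =2\bra{\psi_r}V_r\ket{\psi_r}^2-\bra{\psi_r}V_r^2\ket{\psi_r}
 =(1+\ii\mu_r)^2-\ii\mu_r=1+\ii\mu_r-\mu_r^2 .
\end{equation}
The Hadamard test applies \(W_r^{\otimes k}\) to \(\ket0^{\otimes k}\), controlled on a
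qubit in the state \(\ket+\), and measures that qubit in the Hadamard basis. Outcome
\(1\), meaning \(\ket-\), has probability \((1-\operatorname{Re}\lambda_r^k)/2\).

If \(\mu_r=0\), then \(\lambda_r=1\) and level \(r\) never rejects. If
\(|\mu_r|\ge\delta/8\), then \(|\lambda_r|\le1\) and \(|1-\lambda_r|\ge|\mu_r|\) give
\[
 \biggl|\frac1K\sum_{k=1}^K\lambda_r^k\biggr|
 \le\frac{2}{K|1-\lambda_r|}\le\frac{16}{K\delta}\le\frac12 .
\]
Averaging over \(k\), we conclude that
\begin{equation}\label{eq:reject}
 |\mu_r|\ge\delta/8\quad\Longrightarrow\quad
 \text{level \(r\) rejects with probability at least \(1/4\).}
\end{equation}

\section{Analysis of the Independence Tester}\label{sec:analysis}

\subsection{Correctness}\label{subsec:correct}

We show that Algorithm~\ref{algo:tester}, with exact unitaries \(W_r\), errs with
probability at most \(1/10\). The two lemmas below concern one round and assume
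\(D\ge100h\). The first will ensure that the amplification does not overshoot.

\begin{lemma}\label{lem:mass}
With probability at least \(7/8\) over \(S\) and the list,
\(\sum_{r=0}^t9^r\bar q(L_r)\le1/4\).
\end{lemma}

\begin{proof}
At level \(r\), a row of mass \(u=p_I(i)\) is compared with \(\min\{x-1,N_r\}\) reference
rows. Its mass times its probability of matching none of them is at most
\[
 \frac1n\sum_{x=1}^nu(1-u)^{x-1}+u(1-u)^{N_r}\le\frac1n+\frac1{N_r}.
\]
Columns satisfy the same bound with \(m\) in place of \(n\). The reference rows, the
reference columns, and \(S\) are independent, and \(q_{ij}=p_I(i)p_J(j)\). Using
\(n\ge m\) and \(N_r\ge h\), we get
\[
 \E\,\bar q(L_r)\le h\Bigl(\frac1n+\frac1{N_r}\Bigr)\Bigl(\frac1m+\frac1{N_r}\Bigr)
 \le\frac hD+\frac{1+2h/m}{N_r}\le\frac hD+\frac{9^{-r}}{64(t+1)} .
\]
The sum in the statement thus has mean at most
\(\frac98\cdot\frac1{100}+\frac1{64}\le\frac1{32}\). Apply Markov's inequality.
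\end{proof}

The second lemma shows that a discrepancy survives all the checks.

\begin{lemma}\label{lem:signal}
Suppose \(\|\rho\|_1\ge\epsilon\) and \(\|\rho\|_2\le\theta\). For every fixed list,
\(9^t|\Delta_t|\ge\delta\) with probability at least \(1/4\) over \(S\).
\end{lemma}

\begin{proof}
For a cell \(z=(i,j)\), let \(F_z\) be the fraction of cutoff pairs \((x,y)\) for which
no address blocks \((i,j,x,y)\). Then \(\Delta_t=f(S)\), where
\(f(S)=\sum_{z\in S}F_z\rho_z\).

Let \(\tau_i=\min(\{a:R_a=i\}\cup\{n\})\) and \(\tau'_j=\min(\{a:C_a=j\}\cup\{m\})\). A
point with \(x\le\tau_i\) and \(y\le\tau'_j\) is never blocked, so
\(F_z\ge\tau_i\tau'_j/D\). The values \(\tau_i\) below \(n\) are distinct, so the
\(b\)th smallest of \(\tau_1,\ldots,\tau_n\) is at least \(b\). Hence
\(\sum_i1/\tau_i\le1+\ln n\). The same argument applies to the columns, and therefore
\begin{equation}\label{eq:harmonic}
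 \sum_z1/F_z\le\Lambda D .
\end{equation}

Call \(z\) \emph{good} if
\[
 F_z|\rho_z|\ge\frac{\epsilon}{2\Lambda D}\qquad\text{and}\qquad
 \max\{p_z,q_z\}\le\frac1h .
\]
By~\eqref{eq:harmonic}, the cells failing the first condition contribute at most
\(\epsilon/2\) to \(\|\rho\|_1\). At most \(2h\) cells fail the second. By the
Cauchy--Schwarz inequality, they contribute at most
\(\sqrt{2h}\,\theta=\sqrt2\,\epsilon/10\le\epsilon/6\). Thus
\(\sum_{z\text{ good}}|\rho_z|\ge\epsilon/3\).

Take independent uniform variables \(\xi_z\in[0,1]\), and put
\(S_p=\{z:\xi_z>e^{-hp_z}\}\) and \(S_q=\{z:\xi_z>e^{-hq_z}\}\). A fair choice between
these two sets has the law of \(S\). We have \(\rho_z>0\) on \(S_p\setminus S_q\) and
\(\rho_z<0\) on \(S_q\setminus S_p\). So if \(Y\) counts the good cells in the symmetric
difference \(S_p\triangle S_q\), then
\[
 f(S_p)-f(S_q)=\sum_{z\in S_p\triangle S_q}F_z|\rho_z|
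 \ge\frac{\epsilon Y}{2\Lambda D}.
\]
Each good cell is counted independently, with probability
\(|e^{-hp_z}-e^{-hq_z}|\ge h|\rho_z|/e\). Hence \(\E Y\ge h\epsilon/9\ge8\) and
\(\operatorname{Var}Y\le\E Y\). By Chebyshev's inequality,
\(Y\ge\frac12\E Y\ge h\epsilon/18\) with probability at least \(1/2\). On this event,
\[
 9^t\max\{|f(S_p)|,|f(S_q)|\}
 \ge\frac{D}{900h}\cdot\frac{h\epsilon^2}{72\Lambda D}\ge\delta .
\]
The coin selects a set attaining the maximum with probability at least \(1/2\).
\end{proof}

\emph{Independent inputs.}
If \(p=q\), the \(\ell_2\) test does not reject, and every \(\mu_r\) vanishes
by~\eqref{eq:bias}. The tester accepts with certainty.

\emph{Dependent inputs.}
Let \(\|\rho\|_1\ge\epsilon\). If \(\|\rho\|_2\ge\theta\), the \(\ell_2\) test rejects
with probability at least \(9/10\). This covers the case \(D<100h\), because
\(\|\rho\|_2\ge\epsilon/\sqrt D\).

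Otherwise both lemmas apply, and in each round their conclusions hold together with
probability at least \(1/4-1/8=1/8\). Suppose they do, and let \(r\) be the \emph{first}
level with \(9^r|\Delta_r|\ge\delta\). By~\eqref{eq:sample}, \eqref{eq:gain}, and
\(t\le\ln n\),
\[
 \sum_{s<r}\alpha_s\le\sum_{s<r}9^s\Bigl(\bar q(L_s)+\frac{\Delta_s}2\Bigr)
 \le\frac14+\frac{t\delta}2\le\frac38 .
\]
It follows that
\[
 \gamma_r=3^r\prod_{s<r}\Bigl(1-\frac43\alpha_s\Bigr)
 \ge3^r\Bigl(1-\frac43\sum_{s<r}\alpha_s\Bigr)\ge\frac{3^r}2 .
\]
Now~\eqref{eq:bias} gives \(|\mu_r|\ge\delta/8\), and~\eqref{eq:reject} applies. Each
round therefore rejects with probability at least \(1/32\). All rounds pass with
probability at most \((31/32)^{100}<1/10\).

\subsection{Query Complexity}\label{subsec:queries}

The circuits use the list only through the membership gates
\[
 M_s\ket{\omega}\ket b=\ket\omega\ket{b\oplus\mathbf 1\{\omega\in L_s\}}.
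\]
Indeed, \(\Id-2\Pi_s\) and \(V_s\), with or without a control, are obtained by computing
the membership bit, applying a known gate, and uncomputing the bit. The next lemma is the
reason for running the copies in parallel.

\begin{lemma}\label{lem:batch}
Fix \(S\) and the list, and suppose the first \(h\) entries are known. For
\(0<\eta\le1/2\), the gate \(M_s^{\otimes k}\) can be implemented with error at most
\(\eta\) in norm using \(O(3^s\sqrt{kg}\,\log(1/\eta))\) reads of the list.
\end{lemma}

\begin{proof}
First let the \(k\) points be given classically. Without any reads, discard those whose
cell is outside \(S\) and those blocked by an address \(a\le h\). Among the remaining
\(N=9^sg\) addresses up to \(N_s\), mark those that block a point not yet discarded. Find
a marked address by Fact~\ref{fac:search}, discard all the points it blocks, and repeat.
Once no address is marked, the remaining points are exactly those in \(L_s\).

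Each success discards a point, so there are at most \(k\) successes. Each success also
unmarks the address found and marks no new one. The numbers of marked addresses in these
searches are thus distinct positive integers. The expected number of reads until none is
marked is therefore
\[
 O\biggl(\sum_{v=1}^k\sqrt{N/v}\biggr)=O\bigl(\sqrt{kN}\bigr).
\]
Stop after three times this bound and report the remaining points. By Markov's
inequality, the report is correct with probability at least \(2/3\).

The rest is the standard conversion to a coherent subroutine~\cite{bbbv}. The majority of
\(O(\log(1/\eta))\) reports is wrong with probability at most \(\eta^2/4\). Defer all
measurements, XOR the majority into the \(k\) target bits, and run the computation
backwards. For each tuple of points, the wrong branch has norm at most \(\eta/2\), so the
error is at most \(\eta\). The point registers are only controls, so the errors for
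different tuples are orthogonal and the bound holds on superpositions.
\end{proof}

The circuit \(A_{r+1}\) contains three copies of \(A_r^{\pm1}\), and \(W_r\) contains
four. Thus the controlled \(W_r\) is a fixed circuit with \(O(3^r)\) queries and
\(O(3^{r-s})\) gates \(M_s\) for each \(s\le r\). Run its \(k\le K\) copies in lockstep,
so that the membership gates occur in batches \(M_s^{\otimes k}\). The whole algorithm
has \(O(3^t)\) batches. We implement each by Lemma~\ref{lem:batch}, taking \(\eta\) to be
a small constant times \(3^{-t}\). This changes the acceptance probability by at most
\(1/100\). To bound the cost on every execution, we also stop and accept if a round calls
for more than \(10^4h\) preliminary samples. By Markov's inequality, this happens with
probability at most \(1/100\) in all. The total error is at most \(1/10+2/100<1/3\).

It remains to add up the queries. Let
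\(Q=\min\{D^{1/3}/\epsilon^{4/3},\sqrt D/\epsilon\}\). The second expression in this
minimum is \((D\epsilon^2)^{1/6}\) times the first. If \(D<100h\), then
\(D\epsilon^2=O(1)\). Only the \(\ell_2\) test is run, and it costs
\(O(\sqrt D/\epsilon)=O(Q)\).

If \(D\ge100h\), then \(D\epsilon^2\ge1\), so \(h=\Theta(Q)\) and \(h\ge1/\epsilon^2\).
The \(\ell_2\) test costs \(O(\sqrt h/\epsilon)=O(h)\). The preliminary samples and the
first \(h\) entries of each list also cost \(O(h)\). The Hadamard test at level \(r\)
costs
\[
 O(3^rK)+\sum_{s\le r}3^{r-s}\,\tO\bigl(3^s\sqrt{Kg}\bigr)
 =\tO\bigl(3^r(K+\sqrt{Kg})\bigr).
\]
We have \(3^t\le\sqrt{D/h}\), \(K=\tO(1/\epsilon^2)\), and \(g=\tO(1+h/m)\). Summing over
the levels and rounds gives
\[
 \tO\!\left(h+\frac1{\epsilon^2}\sqrt{\frac Dh}+\frac1\epsilon\sqrt{\frac Dh+n}\right)
 =\tO\!\left(Q+\frac{\sqrt n}{\epsilon}\right),
\]
because \(\sqrt{D/h}/\epsilon^2\le h\) by the choice of \(h\). This proves
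Theorem~\ref{thm:main}.\hfill\(\square\)

\begin{thebibliography}{99}

\bibitem{batu}
T.~Batu, E.~Fischer, L.~Fortnow, R.~Kumar, R.~Rubinfeld, and P.~White, ``Testing random
variables for independence and identity,'' in \emph{Proc. FOCS}, 2001.

\bibitem{xiong}
Z.~Xiong, ``An efficient quantum algorithm for independence testing,''
arXiv:2611.36524, 2026.

\bibitem{gl}
A.~Gily\'en and T.~Li, ``Distributional property testing in a quantum world,'' in
\emph{Proc. ITCS}, 2020. arXiv:1902.00814.

\bibitem{bhmt}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp, ``Quantum amplitude amplification and
estimation,'' \emph{Contemp. Math.}, vol.~305, pp.~53--74, 2002.

\bibitem{dk}
I.~Diakonikolas and D.~M. Kane, ``A new approach for testing properties of discrete
distributions,'' in \emph{Proc. FOCS}, 2016.

\bibitem{lwl}
J.~Luo, Q.~Wang, and L.~Li, ``Succinct quantum testers for closeness and \(k\)-wise
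uniformity of probability distributions,'' \emph{IEEE Trans. Inf. Theory}, 2024.
arXiv:2304.12916.

\bibitem{bhh}
S.~Bravyi, A.~W. Harrow, and A.~Hassidim, ``Quantum algorithms for testing properties of
distributions,'' \emph{IEEE Trans. Inf. Theory}, 2011. arXiv:0907.3920.

\bibitem{cfmw}
S.~Chakraborty, E.~Fischer, A.~Matsliah, and R.~de~Wolf, ``New results on quantum
property testing,'' in \emph{Proc. FSTTCS}, 2010. arXiv:1005.0523.

\bibitem{cko}
C.~L. Canonne, R.~Kothari, and R.~O'Donnell, ``Uniformity testing when you have the
source code,'' arXiv:2411.04972, 2024.

\bibitem{abrw}
A.~Ambainis, A.~Belovs, O.~Regev, and R.~de~Wolf, ``Efficient quantum algorithms for
(gapped) group testing and junta testing,'' in \emph{Proc. SODA}, 2016. arXiv:1507.03126.

\bibitem{cmsz}
J.~Czajkowski, C.~Majenz, C.~Schaffner, and S.~Zur, ``Quantum lazy sampling and
game-playing proofs for quantum indifferentiability,'' arXiv:1904.11477, 2019.

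\bibitem{glm}
V.~Giovannetti, S.~Lloyd, and L.~Maccone, ``Quantum metrology,'' \emph{Phys. Rev. Lett.},
vol.~96, 010401, 2006.

\bibitem{owy}
K.~Oshio, K.~Wada, and N.~Yamamoto, ``Near-Heisenberg-limited parallel amplitude
estimation with logarithmic depth circuit,'' arXiv:2508.06121, 2025.

\bibitem{hmw}
P.~H{\o}yer, M.~Mosca, and R.~de~Wolf, ``Quantum search on bounded-error inputs,'' in
\emph{Proc. ICALP}, 2003.

\bibitem{akv}
A.~Ambainis, M.~Kokainis, and J.~Vihrovs, ``Improved algorithm and lower bound for
variable time quantum search,'' arXiv:2302.06749, 2023.

\bibitem{dhhm}
C.~D\"urr, M.~Heiligman, P.~H{\o}yer, and M.~Mhalla, ``Quantum query complexity of some
graph problems,'' \emph{SIAM J. Comput.}, vol.~35, no.~6, 2006.

\bibitem{bbbv}
C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, ``Strengths and weaknesses of
quantum computing,'' \emph{SIAM J. Comput.}, vol.~26, no.~5, 1997.

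\end{thebibliography}

\end{document}
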